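# A Short Proof of the Convergence Rate of the Smooth Bootstrap Estimate of Mean Integrated Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M_n$ be the MISE of a kernel density estimator with a kernel of order $s$ and bandwidth $h_n$, and let $M_n^*$ be its smooth bootstrap estimate. Bose and Dutta showed that $E[M_n^*-M_n]^2=o(n^{-2})+O(h_n^{4s+1})$ and $E[M_n^*/M_n-1]^2=O(h_n)$. Their assumptions are smoothness of the density and of the auxiliary kernel, moment conditions on both kernels, and conditions linking the auxiliary bandwidth to $h_n$. We give a short, self-contained proof. It writes $M_n^*-M_n$ as one integral over frequencies and bounds the integrand pointwise. The only probabilistic estimate is the fourth moment of an average of bounded independent variables. The argument gives the sharper rates $O(h_n^{4s+2})$ and $O(h_n^2)$, and these are attained in a Gaussian example. We read two of the assumptions as the original proof uses them: the $s$th moment of the kernel is nonzero, and a misprinted order of derivative is corrected. Examples show that the theorem is false without either reading.

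**Keywords and Phrases:** Kernel density estimator, MISE, smooth bootstrap, empirical characteristic function.

**AMS Subject Classification:** 62G07, 62G09, 62G20.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$. A kernel $K$ and a bandwidth $h_n$ determine a density estimator and its *mean integrated squared error (MISE)*,

$$K_n(y)=\frac1{nh_n}\sum_{j=1}^nK\Big(\frac{y-X_j}{h_n}\Big),\qquad M_n=\int E[K_n(y)-f(y)]^2dy .$$

The smooth bootstrap replaces the unknown $f$ in $M_n$ by

$$K_n^0(y)=\frac1{n\lambda_n}\sum_{j=1}^nK^0\Big(\frac{y-X_j}{\lambda_n}\Big),$$

where $K^0$ is the *auxiliary kernel* and $\lambda_n$ the *auxiliary bandwidth*. Write $K_{nB}$ for the estimator $K_n$ computed from $n$ independent draws from $K_n^0$, and $E_n$ for expectation given the data. The *smooth bootstrap estimator* of $M_n$ is

$$M_n^*=\int E_n[K_{nB}(y)-K_n^0(y)]^2dy .$$

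Estimators of this kind were studied as tools for bandwidth selection by Taylor (1989), Faraway and Jhun (1990), Hall, Marron and Park (1992) and Cao (1993). Bose and Dutta [1] studied the accuracy of $M_n^*$ itself. Their main result, Theorem 1 of [1], states that under Assumptions A–E below,

$$E[M_n^*-M_n]^2=o\Big(\frac1{n^2}\Big)+O(h_n^{4s+1}),\qquad E\Big[\frac{M_n^*}{M_n}-1\Big]^2=O(h_n).\tag{1}$$

We prove (1) with characteristic functions. The formula for the MISE from which we start is classical. See Watson and Leadbetter (1963), Tsybakov (2009, Section 1.3), or equation (2.8) of Hjort and Ushakov (2026). The last authors combine it with Taylor bounds on the Fourier transform of the kernel, as we do. In their Section 5.2 they also suggest inserting estimates of the squared modulus of the characteristic function into it. Chiu (1991, 1996) analysed bandwidth selectors through the empirical characteristic function, and Delaigle and Gijbels (2004) used Fourier methods for the smooth bootstrap in deconvolution. Our contribution is to show that, in this representation, one pointwise inequality gives all of (1).

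We know of no proof of (1) other than the one in [1]. Bose and Dutta (2013) treat the related bandwidth selector. The full text of that paper was not available to us, and we claim no priority for the sharper rates.

Section 2 gives the assumptions and results and compares the two proofs. Section 3 contains the proofs.

## 2 Main results

The assumptions are those of [1], with the same labels, read as explained in Remark 1. The integers $s\ge2$ and $p\ge1$ are fixed.

**Assumption A.** (The density.)
(i) $f$ and $f^{(s)}$ are bounded, and $f^{(s)}\in L^2$.
(ii) $f^{(s)}$ is Lipschitz.
(iii) $f^{(s+p)}$ exists and belongs to $L^1\cap L^2$.

**Assumption B.** (The kernel.) $K\in L^2$ is symmetric, $\int|x^{s+1}K(x)|dx<\infty$, and $K$ has order $s$:
$$\int K=1,\qquad \int x^jK(x)dx=0\ \ (1\le j<s),\qquad a:=\int x^sK(x)dx\ne0 .$$

**Assumption C.** (The auxiliary kernel.)
(i) $K^0$ is a bounded continuous probability density that vanishes at $\pm\infty$.
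(ii) The derivative $K^{0(s)}$ exists, is bounded, continuous and integrable, and vanishes at $\pm\infty$. Also $\int|x^{s+p}K^{0(s)}(x)|dx<\infty$. For $0\le j<s+p$, the moment $\int x^jK^{0(s)}(x)dx$ equals $(-1)^ss!$ if $j=s$, and $0$ otherwise.

**Assumption D.** (The auxiliary bandwidth.)
(i) $0<\lambda_n\to0$.
(ii) $n\lambda_n^{2s+1}\to\infty$.
(iii) $\limsup n\lambda_n^{2s+2}<\infty$.
(iv) $\liminf n\lambda_n^{2s+1}h_n>1$.

**Assumption E.** (The bandwidth.) $0<h_n\to0$ and $nh_n\to\infty$.

**Remark 1** (i) The condition $a\neq0$ is part of the usual meaning of "order $s$". In [1] it is omitted from Assumption B, but it is stated and used in the proof of the theorem. We need it only for the relative error.

(ii) In [1] the integrability condition in C(ii) is printed as $\int|x^{s+p}K^{0(s+p)}(x)|dx<\infty$. Only $s$ derivatives of $K^0$ are assumed there, and the proof of Lemma 3 of [1] uses the condition in the form given above. We use it only through $\int|x^{s+1}K^{0(s)}(x)|dx<\infty$. For $p\ge2$ this is already contained in the printed requirement that $x^{s+1}K^{0(s)}(x)$ have integral zero. So the correction matters only for $p=1$.

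**Theorem 1** *Under Assumptions A–E, as $n\to\infty$,*

*(i) $E[M_n^*-M_n]^2=O(h_n^{4s+2})$;*

*(ii) $E\big[\frac{M_n^*}{M_n}-1\big]^2=O(h_n^2)$.*

*In particular, both assertions in (1) hold.*

**Remark 2** Conditions D(iii) and D(iv) force $1/n=O(h_n^{2s+2})$, which excludes bandwidths of the optimal order $n^{-1/(2s+1)}$. The proof covers these too, with a different rate. Put
$$r_n=\lambda_n+\frac1{n\lambda_n^{2s+1}}.$$
Under Assumptions A–C, D(i) and E, inequalities (7) and (8) below give
$$E[M_n^*-M_n]^2=O\big((h_n^{4s}+n^{-2})\,r_n^2\big),\qquad E\Big[\frac{M_n^*}{M_n}-1\Big]^2=O(r_n^2).$$
If D(ii) and D(iii) also hold, then $r_n=O(1/(n\lambda_n^{2s+1}))=o(1)$. This recovers the version of the theorem without D(iv) that is stated in Remark 2(i) of [1].

**Comparison with the earlier proof.** In [1] the integrated variance and the integrated squared bias are handled separately. The variance needs Devroye's $L_1$ consistency theorem for kernel estimators. The bias needs three lemmas on iterated Taylor remainders and on the estimation of $\int(f^{(s)})^2$. Both parts rely on the bounds of Hall and Marron (1987) for estimators of integrated squared density derivatives. The relative error also uses the asymptotic expansion of $M_n$.

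The proof below needs none of these results. Variance and bias enter through a single deterministic weight, and all the randomness is in one scalar average. The tools are Plancherel's theorem, Taylor's formula for $e^{iy}$, Minkowski's integral inequality and Fatou's lemma.

**Sharpness of the rates and of the assumptions.** The next result shows that the exponents in Theorem 1 cannot be raised in general, and that both readings in Remark 1 are necessary. It plays no part in the proof of Theorem 1.

**Proposition 1** *Let $s=2$ and $\lambda_n=n^{-1/6}$, and let $f$ be the standard normal density.*

*(i) Take $p=2$, $K=K^0=f$ and $h_n=2\lambda_n$. Then Assumptions A–E hold, and the two errors in Theorem 1 have exact orders $h_n^{10}$ and $h_n^2$.*

*(ii) Take $p=1$, $K=f$, $K^0(x)\propto(1+x^2)^{-5/8}$ and $h_n=2\lambda_n$. Then the assumptions hold with C(ii) as printed in [1], but both assertions in (1) fail.*

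*(iii) Take $p=2$, $K(x)=\frac12(3-x^2)f(x)$, $K^0=f$ and $h_n=n^{-1/7}$. Then every assumption except $a\ne0$ holds, but $E(M_n^*)/M_n\to\infty$.*

## 3 Proof of the results

Write $h=h_n$, $\lambda=\lambda_n$ and $\|Z\|=(E|Z|^2)^{1/2}$. The letters $c$ and $C$ denote positive constants that depend only on $f,K,K^0$ and $s$. Let $\phi,\kappa,\psi$ be the Fourier transforms of $f,K,K^0$, with the convention $\phi(t)=\int e^{itx}f(x)dx$. Let $\phi_n(t)=n^{-1}\sum_je^{itX_j}$. Note that $|\phi|\le1$, $|\psi|\le1$ and $|\kappa|\le\int|K|<\infty$.

The following lemma translates the assumptions into Fourier terms.

**Lemma 1** *Under Assumptions A–C,*

*(i) $|1-\kappa(u)|\le C|u|^s$ for all $u$, and $|1-\kappa(u)|/|u|^s\to|a|/s!$ as $u\to0$;*

*(ii) $1-|\psi(u)|^2\le C|u|$ for all $u$;*

*(iii) $(1+|t|)^{s+1}\phi(t)$ and $(1+|t|)^s\psi(t)$ are square integrable.*

***Proof of Lemma 1*** The functions $f^{(s+p)}$ and $K^{0(s)}$ lie in $L^1\cap L^2$, and their transforms are $(-it)^{s+p}\phi(t)$ and $(-it)^s\psi(t)$. (A derivative that exists everywhere and is locally integrable is also the distributional derivative; see Rudin (1987, Theorem 7.21).) Since $\phi$ and $\psi$ are bounded, Plancherel's theorem gives (iii).

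Next, integrate the expansion $e^{iux}=\sum_{j\le s}(iux)^j/j!+O(|ux|^{s+1})$ against $K$ and against $K^{0(s)}$. The moment conditions give, uniformly in $u$,
$$\kappa(u)=1+\frac{a(iu)^s}{s!}+O(|u|^{s+1}),\qquad(-iu)^s\psi(u)=(-iu)^s+O(|u|^{s+1}).$$
The first relation and the boundedness of $\kappa$ give (i). The second gives $|1-\psi(u)|\le C|u|$, and (ii) follows because $1-|\psi|^2\le2|1-\psi|$. $\square$

***Proof of Theorem 1*** *Step 1: an exact formula.* The transform of $K_n$ is $\kappa(ht)\phi_n(t)$, and $\phi_n(t)$ has mean $\phi(t)$ and variance $(1-|\phi(t)|^2)/n$. By Plancherel's theorem,

$$2\pi M_n=\int|1-\kappa(ht)|^2|\phi(t)|^2dt+\frac1n\int|\kappa(ht)|^2\big(1-|\phi(t)|^2\big)dt.\tag{2}$$

This holds for any square integrable density. Applied to $K_n^0$, it gives the same formula for $M_n^*$, with $\psi(\lambda t)\phi_n(t)$ in place of $\phi(t)$. Subtracting,

$$2\pi(M_n^*-M_n)=\int W(t)D(t)\,dt,\tag{3}$$

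where
$$W(t)=|1-\kappa(ht)|^2-\frac{|\kappa(ht)|^2}n,\qquad D(t)=|\psi(\lambda t)\phi_n(t)|^2-|\phi(t)|^2.$$
Put $w=1+|t|$. By Lemma 1(i),

$$|W(t)|\le C\,(h^{2s}+n^{-1})\,w^{2s}.\tag{4}$$

*Step 2: a bound at one frequency.* Fix $t$. The difference $\Delta=\phi_n(t)-\phi(t)$ is an average of $n$ independent centred variables of modulus at most $2$. In the expansion of $E|n\Delta|^4$, a term vanishes if some index occurs exactly once. At most $3n^2$ terms remain, each of modulus at most $16$. Hence

$$\big\||\Delta|^2\big\|\le\sqrt{48}/n\le 7/n.\tag{5}$$

By the inequality of arithmetic and geometric means,
$$\big||\phi_n|^2-|\phi|^2\big|\le2|\phi||\Delta|+|\Delta|^2\le\lambda w|\phi|^2+\Big(1+\frac1{\lambda w}\Big)|\Delta|^2 .$$
Now write $D=|\psi(\lambda t)|^2(|\phi_n|^2-|\phi|^2)-(1-|\psi(\lambda t)|^2)|\phi|^2$. Lemma 1(ii) and (5) give

$$\|D(t)\|\le C\lambda w|\phi(t)|^2+\frac7n\Big(1+\frac1{\lambda w}\Big)|\psi(\lambda t)|^2.\tag{6}$$

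*Step 3: integration.* Suppose $\lambda\le1$, as holds for large $n$. Multiply (6) by $w^{2s}$ and integrate. In the second term put $u=\lambda t$ and use $\lambda w\le1+|u|$. This gives
$$\int w^{2s}\|D(t)\|dt\le C\lambda\int w^{2s+1}|\phi(t)|^2dt+\frac{14}{n\lambda^{2s+1}}\int(1+|u|)^{2s}|\psi(u)|^2du.$$
Both integrals on the right are finite by Lemma 1(iii). Minkowski's integral inequality, $\|\int WD\|\le\int|W|\,\|D\|$, together with (3) and (4), now yields

$$\|M_n^*-M_n\|\le C\Big(h^{2s}+\frac1n\Big)\Big(\lambda+\frac1{n\lambda^{2s+1}}\Big).\tag{7}$$

*Step 4: the rates.* By D(iv), $1/(n\lambda^{2s+1})=O(h)$. By D(iii), it follows that
$$\lambda=\frac{n\lambda^{2s+2}}{n\lambda^{2s+1}}=O(h),\qquad\frac1n=\frac{\lambda^{2s+1}}{n\lambda^{2s+1}}=O(h^{2s+2}).$$
So the right side of (7) is $O(h^{2s+1})$, which proves (i).

Finally, apply Fatou's lemma to each term of (2), using $h\to0$ and Lemma 1(i):

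$$\liminf\frac{2\pi M_n}{h^{2s}}\ge\frac{a^2}{(s!)^2}\int t^{2s}|\phi|^2dt>0,\qquad\liminf 2\pi nM_n\ge\int(1-|\phi|^2)dt>0.\tag{8}$$

The first bound gives $M_n\ge ch^{2s}$ for large $n$, so (ii) follows from (i). The second bound is needed only for Remark 2. $\square$

***Proof of Proposition 1*** In all three parts $n\lambda^6=1$. The product $n\lambda^5h$ equals $2$ in (i) and (ii), and $n^{1/42}$ in (iii). So D and E hold. The conditions on the normal density and on the kernel in (iii) are routine. In (ii), $K^{0(j)}(x)=O(|x|^{-5/4-j})$. Hence $\int|x^3K^{0(3)}(x)|dx<\infty$, and integration by parts gives the required moments of $K^{0(2)}$ of orders $0,1,2$.

Consider (i) and (ii) first. Here $M_n\asymp h^4$ by (2) and (8). Since $E|\phi_n|^2=|\phi|^2+(1-|\phi|^2)/n$, formula (3) gives $2\pi E(M_n^*-M_n)=I_1-I_2$, where
$$I_1=\frac1n\int W(t)|\psi(\lambda t)|^2(1-|\phi(t)|^2)dt,\qquad I_2=\int W(t)\big(1-|\psi(\lambda t)|^2\big)|\phi(t)|^2dt .$$
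Substituting $u=\lambda t$ and using dominated convergence, we get
$$n\lambda I_1\to\int|1-\kappa(2u)|^2|\psi(u)|^2du\in(0,\infty).$$
Thus $I_1\asymp h^5$.

In (i), $1-|\psi(u)|^2\le u^2$, so $I_2=O(h^6)$ by (4). The bias of $M_n^*$ therefore has exact order $h^5$. This gives the lower bounds, and Theorem 1 gives the upper bounds.

In (ii), for small $u>0$ we have $0\le\psi(u)\le1$, and so
$$1-|\psi(u)|^2\ge1-\psi(u)\ge\int_{1/u}^{2/u}(1-\cos ux)K^0(x)dx\ge cu^{1/4}.$$
The term $-|\kappa(ht)|^2/n$ of $W$ contributes $O(1/n)=O(h^6)$ to $I_2$. The rest of the integrand is nonnegative, and the range $1\le t\le2$ contributes at least $ch^{17/4}$. Hence, for large $n$,
$$E[M_n^*-M_n]^2\ge ch^{17/2},\qquad E[M_n^*/M_n-1]^2\ge ch^{1/2}.$$
The assertions in (1) would give $O(h^9)$ and $O(h)$, so both fail.

In (iii), $\kappa(u)=(1+u^2/2)e^{-u^2/2}$, so $|1-\kappa(u)|\le Cu^4$. By (2), $M_n=O(h^8+1/(nh))=O(n^{-6/7})$. Now keep only the first term in the formula (2) for $M_n^*$. Since $E|\phi_n|^2\ge1/n$ and $h/\lambda\to\infty$, for large $n$ we have
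$$2\pi E(M_n^*)\ge\frac1{n\lambda}\int|1-\kappa(hu/\lambda)|^2|\psi(u)|^2du\ge cn^{-5/6}.$$
Therefore $E(M_n^*)/M_n\ge cn^{1/42}\to\infty$. $\square$

## References

[1] Bose, A. and Dutta, S. Smooth bootstrap estimate of mean integrated squared error. Technical report, Stat-Math Unit, Indian Statistical Institute.

[2] Bose, A. and Dutta, S. (2013). Density estimation using bootstrap bandwidth selector. *Statist. Probab. Lett.*, 83, pp. 245–256.

[3] Cao, R. (1993). Bootstrapping the mean integrated squared error. *J. Multivariate Anal.*, 45, pp. 137–160.

[4] Chiu, S.-T. (1991). Bandwidth selection for kernel density estimation. *Ann. Statist.*, 19, pp. 1883–1905.

[5] Chiu, S.-T. (1996). A comparative review of bandwidth selection for kernel density estimation. *Statist. Sinica*, 6, pp. 129–145.

[6] Delaigle, A. and Gijbels, I. (2004). Bootstrap bandwidth selection in kernel density estimation from a contaminated sample. *Ann. Inst. Statist. Math.*, 56, pp. 19–47.

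[7] Faraway, J.J. and Jhun, M. (1990). Bootstrap choice of bandwidth for density estimation. *J. Amer. Statist. Assoc.*, 85, pp. 1119–1122.

[8] Hall, P. and Marron, J.S. (1987). Estimation of integrated squared density derivatives. *Statist. Probab. Lett.*, 6, pp. 109–115.

[9] Hall, P., Marron, J.S. and Park, B.U. (1992). Smoothed cross-validation. *Probab. Theory Related Fields*, 92, pp. 1–20.

[10] Hjort, N.L. and Ushakov, N.G. (2026). Upper bounds for the I-MSE and max-MSE of kernel density estimators. arXiv:2602.20815 (manuscript dated December 1999).

[11] Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill, New York.

[12] Taylor, C.C. (1989). Bootstrap choice of the smoothing parameter in kernel density estimation. *Biometrika*, 76, pp. 705–712.

[13] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[14] Watson, G.S. and Leadbetter, M.R. (1963). On the estimation of the probability density, I. *Ann. Math. Statist.*, 34, pp. 480–491.
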